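\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,dsfont,a4wide}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Dd}{\mathbb{D}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Uu}{\mathbb{U}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Un}{\mathds{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ge}{\mathcal{G}}
\newcommand{\Ke}{\mathcal{K}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\Me}{\mathcal{M}}
\newcommand{\We}{\mathcal{W}}
\newcommand{\Ze}{\mathcal{Z}}
\newcommand{\db}{\bar\partial}
\newcommand{\Var}{\operatorname{Var}}
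\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{#1 :}}}
\def\geq{\geqslant}
\def\leq{\leqslant}

\title[Precise transition deviations for Kac polynomials]{Precise transition deviations for the largest root of a complex Kac polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho_n$ be the largest modulus of a root of a polynomial of degree $n$ with i.i.d.\ standard complex Gaussian coefficients. We prove that $\Pp(\rho_n \leq e^{-x/n}) \sim \Ge(x)\sqrt n\, e^{-n\psi(x)}$, locally uniformly in $x \in \Rr$. The functions $\psi$ and $\Ge$ are constructed from limits and are not given in closed form. They are positive, $\Ge$ is continuous, and $\psi$ is convex and $C^2$. This solves the problem of precise transition deviations posed by Barhoumi-Andr\'eani. For $x = 0$, it gives the probability of Schur stability up to a factor $1+o(1)$. The proof uses a covariance formula for the $\db$-operator and needs no determinantal structure.
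\end{abstract}

\maketitle

\section{Introduction}

Let $(G_k)_{k \geq 0}$ be independent with density $\pi^{-1}e^{-|z|^2}$ on $\Cc$, and set
\begin{align*}
P_n(z) := \sum_{k=0}^n G_k z^k, \qquad \rho_n := \max\{|z| : P_n(z) = 0\}.
\end{align*}
Most roots of the Kac polynomial $P_n$ lie at a distance of order $1/n$ from the unit circle. The largest one does not, and its limit law is explicit.

\begin{theorem}[Butez \cite{Butez}, Peres--Vir\'ag \cite{PV}]\label{Thm:Butez}
For $y > 1$, one has $\Pp(\rho_n \leq y) \to \prod_{k \geq 1}(1 - y^{-2k})$ as $n \to \infty$.
\end{theorem}

For fixed $y < 1$, the same probability decays at speed $n^2$, see \cite{BA}. This is also the speed of the large deviations of the empirical measure of the roots \cite{ZZ, BZ}. The two regimes meet in the window $y = e^{-x/n}$, which contains the classical case $y = 1$, the probability that $P_n$ is Schur stable. Barhoumi-Andr\'eani \cite[\S 4]{BA} asked for the \emph{precise transition deviations} in this window. He conjectured, for $x>0$, an equivalent of the form $e^{-n\psi(x) + o(n)}\Ge(x)$. We prove this for all real $x$, and we show that the term $o(n)$ is $\frac12 \log n$.

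\begin{theorem}[Precise transition deviations]\label{Thm:Main}
There are a continuous function $\Ge : \Rr \to (0,\infty)$ and a convex $C^2$ function $\psi : \Rr \to (0,\infty)$ with $\psi' > 0$ such that, uniformly for $x$ in compact sets,
\begin{align*}
\Pp\big(\rho_n \leq e^{-x/n}\big) = \Ge(x)\, \sqrt n\; e^{-n\psi(x)}\,(1 + o(1)).
\end{align*}
\end{theorem}

Both functions are expressed through a limiting free energy in \eqref{Eq:PsiG}. The theorem is precise enough to give limit laws under the conditioning.

\begin{corollary}\label{Cor:Cond}
Fix $x \in \Rr$ and condition on $\{\rho_n \leq e^{-x/n}\}$. Then $-n^2 \log \rho_n - nx$ converges in law to an exponential variable of parameter $\psi'(x)$. For a certain $\tau(x) \in \Rr$, the variable $(|G_n|^2 - n e^{\tau(x)})/\sqrt n$ converges in law to a non-degenerate centred Gaussian.
\end{corollary}

After reversing the coefficients, Theorem \ref{Thm:Main} is a statement about a hole probability. For Gaussian Taylor series, such probabilities were estimated on the logarithmic scale in \cite{ST, Nishry, BNPS}. The product in Theorem \ref{Thm:Butez} comes from the determinantal structure of the infinite series, which is not available for $P_n$. A related real problem is the persistence of stationary Gaussian processes, for which exponents are constructed in \cite{FFM}, again on the logarithmic scale. Here we need the logarithm of an exponentially small probability up to an additive $o(1)$. The main obstacle is that the variance of the $k$-th coefficient jumps at the two \emph{edges} $k=0$ and $k=n$. As a result, the correlations of $P_n$ along the circle decay only like the inverse of the distance.

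We first replace the hole event by a penalisation through the Mahler measure, a weight familiar from \cite{CV}. This penalisation is both local and plurisubharmonic. H\"ormander's theory \cite{Hormander} then gives a complex form of the Helffer--Sj\"ostrand covariance formula \cite{HS}. The concavity in the log-variances that follows from it is an instance of Berndtsson's theorem \cite{Berndtsson}; see also \cite{Chafai} for a Poincar\'e inequality obtained by complex methods. We use the covariance formula twice. With smoothed edges, a complex shift of frequencies in the spirit of Combes and Thomas \cite{CT} shows that the free energy is almost exactly proportional to $n$. We then compute the cost of restoring the sharp edges. This step is a homogenisation argument, inspired by \cite{NS} and by the iteration over scales in \cite{AS, AW}.

Section \ref{Sec:Cov} sets up the penalisation and the covariance formula. Sections \ref{Sec:Smooth} and \ref{Sec:Sharp} deal with smooth and sharp edges, and Section \ref{Sec:Proof} proves Theorem \ref{Thm:Main}. A lemma on Hilbert space operators is proved in the annex.

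\section*{Notations and properties}

We write $\Dd$ for the closed unit disk and $\int_\Uu$ for the mean over the unit circle $\Uu$. The norm of $L^2(\Uu)$ is $\|\cdot\|_2$.

Throughout, $N$ is a large integer, $S > 1$ is fixed, $\ell \in [N,4N]$, and $d \leq 4N$ is a positive integer. A \emph{profile} is a sequence $s = (s_k)_{k \in \Zz}$ in $[0,S]$ that vanishes outside $[1,d]$. Let $\gamma$ be the standard Gaussian measure on $\Cc^d$. For $\xi \in \Cc^d$, set
\begin{align*}
a_k := \sqrt{s_k/\ell}\;\xi_k, \quad g(z) := \sum_{k} a_k z^k, \quad f := 1 + g, \quad F_\ell(s) := \log \gamma(f \text{ has no zero in } \Dd).
\end{align*}
The profile of interest has $\ell = d = n$ and $s_k = h(k/n)$, where
\begin{align*}
h(\omega) := e^{2x\omega - \tau}.
\end{align*}
We denote its free energy $F_n(s)$ by $F_n(x,\tau)$. Reversing $P_n$ and conditioning on $|G_n|^2 = ne^\tau$ gives
\begin{align}\label{Eq:Mixture}
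\Pp\big(\rho_n \leq e^{-x/n}\big) = n \int_\Rr \exp\big(\tau - ne^\tau + F_n(x,\tau)\big)\, d\tau.
\end{align}
The pair $(x,\tau)$ ranges over a compact set, and $S$ is chosen so that $1/S \leq h \leq S$ on $[0,1]$. Constants $c, C > 0$ depend only on this set and on $S$.

A function of $\xi$ has \emph{weight} $j$ if the rotation $(\xi_k) \mapsto (e^{ik\theta}\xi_k)$ multiplies it by $e^{ij\theta}$. We write $\db_k := \partial/\partial\bar\xi_k$ and $\db := (\db_1, \dots, \db_d)$.

\section{Penalisation and covariances}\label{Sec:Cov}

\subsection{Reminders on the $\db$-operator}

For $\beta \geq 0$ and $0 < \varepsilon < 1$, define
\begin{align*}
U(w) := \log(|1+w|^2 + \varepsilon), \quad \Phi := \beta\ell\int_\Uu U(g), \quad \Ze := \int e^{-\Phi}d\gamma, \quad d\mu := \Ze^{-1}e^{-\Phi}d\gamma.
\end{align*}
From now on, $\Ee$ is the expectation under $\mu$, which is invariant under the above rotations. The product $\langle\cdot,\cdot\rangle$ is that of $L^2(\mu) \otimes L^2(\Uu)$. Let
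\begin{align*}
V := \beta\, U_{w\bar w}(g) = \frac{\beta\varepsilon}{(|f|^2+\varepsilon)^2} \in [0, \beta/\varepsilon].
\end{align*}

We identify a $(0,1)$-form $\sum_k v_k\, d\bar\xi_k$ with $\sum_k v_k z^k$. Let $\Le$ be the self-adjoint operator on $L^2(\mu)$ with quadratic form $\Ee|\db X|^2$, and let $\Pi$ be the projection onto holomorphic functions. The function $|\xi|^2 + \Phi$ is smooth, and its complex Hessian $1 + \sqrt s\,V\sqrt s$ is bounded and at least $1$. Here $\sqrt s$ is a Fourier multiplier and $V$ acts by multiplication.

We use the following classical facts (\cite{Hormander}; see \cite{Haslinger} for weights on $\Cc^d$). The $\db$-Laplacian on $(0,1)$-forms is
\begin{align*}
\Box = 1 + \Le + \sqrt s\, V \sqrt s \geq 1.
\end{align*}
Its inverse preserves $\db$-closed forms, and $X - \Pi X = \db^*\Box^{-1}\db X$. Hence, whenever $X, Y, \db X, \db Y$ are square integrable,
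\begin{align}\label{Eq:Cov}
\Ee\big[(X - \Pi X)\overline Y\big] = \langle \Box^{-1}\db X, \db Y\rangle, \qquad \Ee|X - \Pi X|^2 \leq \Ee|\db X|^2.
\end{align}

Every nonconstant holomorphic monomial has positive weight. Therefore
\begin{align}\label{Eq:Weight}
\Pi X = \Ee X \qquad \text{if $X$ has weight at most $0$.}
\end{align}
The components of weights $j$ and $-j$ of a real function have the same norm. Thus $\Var X \leq 2\,\Ee|\db X|^2$ for every real $X$. This Poincar\'e inequality implies, by \cite[\S 3.1]{Ledoux},
\begin{align}\label{Eq:Conc}
\mu(|X - \Ee X| > t) \leq Ce^{-ct} \qquad \text{for every $1$-Lipschitz $X$.}
\end{align}
The constants do not depend on $\beta$ or $\varepsilon$.

By Jensen's formula, $\int_\Uu \log|f| \geq 0$, with equality exactly when $f$ has no zero in the open disk. So $e^{-\Phi}$ converges boundedly and almost everywhere to the indicator of the hole event, when $\varepsilon \to 0$ and then $\beta \to \infty$. The variance bounds and \eqref{Eq:Conc} pass to the limit $\mu_\infty$, which is $\gamma$ conditioned on this event.

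\subsection{The response of one coefficient}

A \emph{field} is a finite sum $v = \sum_j v_j(\xi) z^j$ in which $v_j$ has weight $j$, and for which
\begin{align*}
\|v\|^2 := \sum_j \Ee\big(|v_j|^2 + |\db v_j|^2\big) < \infty.
\end{align*}
For $k \in \Zz$, define
\begin{align*}
\En_k(v) := \Ee\int_\Uu V\Big|1 - \sum_j \sqrt{s_{k+j}}\, v_j z^j\Big|^2 + \|v\|^2, \quad \Sigma_k := \min_{\Ee v_0 = 0}\En_k(v), \quad u_k := \frac1{1 + s_k\Sigma_k}.
\end{align*}
Let $v^k$ be the minimiser. Note that $0 \leq \Sigma_k \leq \beta/\varepsilon$, and that $v^k_j = 0$ if $s_{k+j} = 0$.

\begin{lemma}\label{Lem:Response}
The following identities hold.
\begin{enumerate}
\item[(i)] For $1 \leq k \leq d$, $\Ee|\xi_k|^2 = u_k$. If $s_k>0$, then $\partial_{s_k}\log\Ze = -\Sigma_k u_k$.
\item[(ii)] For $k \in \Zz$ and $1 \leq i, l \leq d$, $\db_i v^k_{l-k} = \db_l v^k_{i-k}$.
\item[(iii)] For $1 \leq k < k+j \leq d$, $u_k\sqrt{s_k}\;\Pi v^k_j = -\Pi(\bar\xi_k\xi_{k+j})$.
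\end{enumerate}
\end{lemma}

\begin{proof}
The form $\sqrt s(Vz^k)$ is the $\db$ of $\beta\sqrt\ell\int_\Uu z^k U_w(g)$. So $\omega := \Box^{-1}\sqrt s(Vz^k)$ is closed. By the Euler--Lagrange equation and rotation invariance, $z^{-k}\omega$ minimises $\En_k$ among all fields. By homogeneity,
\begin{align}\label{Eq:Mean}
\min_{\Ee v_0 = t}\En_k(v) = |t|^2 + |1 - t\sqrt{s_k}|^2\,\Sigma_k.
\end{align}
Optimising in $t$ gives $z^{-k}\omega = \sqrt{s_k}\,\Sigma_k u_k + u_k v^k$, which proves (ii).

For $1 \leq k \leq d$, one has $\db\bar\xi_k = z^k$ and $\Box^{-1}z^k = z^k - \sqrt{s_k}\,\omega$. Apply \eqref{Eq:Cov} with $X = \bar\xi_k$. The choice $Y = \bar\xi_k$ gives $\Ee|\xi_k|^2 = u_k$. The choice $Y = Y_0\bar\xi_{k+j}$, with $Y_0$ a holomorphic polynomial of weight $j$, gives (iii). Finally, differentiating the density of $a_k$ gives $s_k\partial_{s_k}\log\Ze = \Ee|\xi_k|^2 - 1$.
\end{proof}

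In particular, $|\xi_k|^2$ has mean at most $1$ under $\mu$ and $\mu_\infty$, and $F_\ell(s)$ is nonincreasing in each $s_k$.

\subsection{Accuracy of the penalisation}

\begin{lemma}\label{Lem:Cartan}
For $1 \leq r \leq N/2$, the function $M_r := \max_{|z| = 1 - r/N}|g(z)|$ is $Cr^{-1/2}$-Lipschitz. Under $\mu$ and $\mu_\infty$, it exceeds $1/4$ with probability at most $CNe^{-c\sqrt r}$. If $M_r \leq 1/2$, then
\begin{align*}
\int_\Uu \log\big(1 + \varepsilon|f|^{-2}\big) \leq Cr\varepsilon^{c/r}.
\end{align*}
\end{lemma}

\begin{proof}
On this circle, $g(z)$ is centred and $Cr^{-1/2}$-Lipschitz. By Bernstein's inequality, $M_r$ is at most twice the maximum over $CN$ equally spaced points. The probability bound then follows from \eqref{Eq:Conc}.

Suppose that $M_r \leq 1/2$. Then $|f| \geq 1/2$ on this circle. Since $\deg f \leq 4N$, we also have $|f(z)| \leq e^{Cr}$ for $|z| \leq 1 + 10r/N$. Cartan's estimate \cite[Lecture 11]{Levin} states that if $f$ is holomorphic and $|f| \leq e^{m}|f(z_0)|$ on the disk $D(z_0, 2eR)$, then $|f| \geq (\eta/C)^{m}|f(z_0)|$ on $D(z_0,R)$, outside disks of total radius $\eta R$, for any $0<\eta<1$. Cover $\Uu$ by $CN/r$ such disks with $|z_0| = 1 - r/N$ and $R = 2r/N$. The set $\{|f| \leq t\} \cap \Uu$ then has measure at most $Ct^{c/r}$. Splitting the integral at $|f| = \varepsilon^{1/4}$ concludes the proof.
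\end{proof}

\begin{lemma}\label{Lem:Penal}
If $\beta = N^2$ and $\varepsilon \leq e^{-\log^6 N}$, then $\log\Ze = F_\ell(s) + O(1/N)$. If two profiles differ by at most $e^{-\log^7 N}$ in each entry, their free energies differ by $O(1/N)$.
\end{lemma}

\begin{proof}
On the hole event, $\Phi = \beta\ell\int_\Uu\log(1 + \varepsilon|f|^{-2})$. By Lemma \ref{Lem:Cartan} with $r = \log^4 N$, this is at most $1/N$ with $\mu_\infty$-probability at least $1 - 1/N$. This gives the lower bound on $\Ze$.

If $\int_\Uu\log|f| \leq t$, then $f(e^{-t}z)$ has no zero in the open disk. The law of $f(e^{-t}\,\cdot)$ has density at most $e^{d(d+1)t}$ with respect to that of $f$. Hence
\begin{align*}
\Ze \leq e^{F_\ell(s)}\int_0^\infty 2\beta\ell\, e^{-2\beta\ell t + d(d+1)t}\,dt = e^{F_\ell(s)}(1 + O(1/N)).
\end{align*}
The last assertion follows from $|\partial_{s_k}\log\Ze| \leq \beta/\varepsilon$, with $\varepsilon = e^{-\log^6 N}$.
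\end{proof}

\section{Smooth edges}\label{Sec:Smooth}

We smooth the two edges at the scales
\begin{align*}
A := \big\lceil e^{(\log N)^{1/10}}\big\rceil, \qquad B := \big\lceil e^{(\log N)^{1/3}}\big\rceil.
\end{align*}
Let $\vartheta(t) := (1 + e^{-t})^{-1}$. For $a, b \in \{1,2\}$, set
\begin{align*}
\alpha^-_a(\omega) := \vartheta\Big(\frac{N\omega}A - aA\Big), \qquad \alpha^+_b(\omega) := \vartheta\Big(\frac{N(1-\omega)}B - bB\Big),
\end{align*}
and let $\alpha^\pm_0 := 1$. For $a,b \in \{0,1,2\}$, let $F_n^{a,b}$ be the free energy with $\ell = d = n$ and $s_k = (h\alpha_a^-\alpha_b^+)(k/n)$. Thus $F_n^{0,0} = F_n(x,\tau)$.

\begin{proposition}\label{Prop:Smooth}
For $a, b \in \{1,2\}$ and $N \leq n \leq 4N$, one has $F_n^{a,b} = \frac nN F_N^{a,b} + O(1/N)$.
\end{proposition}

The idea is that changing $\ell$ stretches the circle uniformly. A stretching with a nonzero frequency $m$ is only a change of variables. We extrapolate from these frequencies to $m = 0$.

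\begin{proof}
The function $\sigma := h\alpha_a^-\alpha_b^+$ is holomorphic and bounded on the strip $|\operatorname{Im}\omega| \leq A/N$, and has positive real part there. On this strip, $|\sigma(\omega)| \leq Ce^{-A - |\operatorname{Re}\omega|}$ whenever $\operatorname{Re}\omega \notin [A/N, 1 - A/N]$.

Take $d = 4N$, $s_k = \sigma(k/\ell)$ for $1 \leq k \leq d$, and $\varepsilon = e^{-\log^6 N}$. Let $\mathfrak u := \Ee\int_\Uu U(g) = -\ell^{-1}\partial_\beta\log\Ze$. We show that
\begin{align}\label{Eq:Goal}
|\partial_\ell \mathfrak u| \leq e^{-cA} \qquad \text{for } 0 \leq \beta \leq N^2 \text{ and } N \leq \ell \leq 4N.
\end{align}
The proposition follows by integrating in $\ell$ and $\beta$ and applying Lemma \ref{Lem:Penal}.

\step{An identity for each frequency} View $\Phi$ as a function of a general trigonometric polynomial $g = \sum_{k \in \Zz} a_kz^k$, and write $D_k := \partial/\partial a_k$. Treating $\mathfrak u$ as a constant, set
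\begin{align*}
O_m := \int_\Uu z^m(U(g) - \mathfrak u), \qquad \Phi_m := \beta\ell\int_\Uu z^m U(g).
\end{align*}
Let $c_k(0) := \ell\,\partial_\ell(s_k/\ell)$, and $c_k(m) := (ks_k - (k+m)s_{k+m})/(m\ell)$ for $m \geq 1$. Define
\begin{align*}
q_m := \Ze^{-1}\int\Big(\sum_k c_k(m) D_{k+m}\bar D_k - \Phi_m\Big)\big(O_{-m}e^{-\Phi}\big)\,d\gamma.
\end{align*}
The heat equation gives $q_0 = \ell\,\partial_\ell\mathfrak u$.

For $m \geq 1$, consider the derivation $\mathcal D := \sum_k k(a_kD_{k+m} - \bar a_k\bar D_{k-m})$. It acts on both $g(e^{i\theta})$ and its conjugate as $-ie^{im\theta}\partial_\theta$. Hence $\mathcal D O_{-m} = 0$ and $\mathcal D\Phi = -m\Phi_m$. Gaussian integration by parts gives
\begin{align*}
\int \mathcal D\Psi\,d\gamma = m\sum_k c_k(m)\int D_{k+m}\bar D_k\Psi\,d\gamma.
\end{align*}
With $\Psi = O_{-m}e^{-\Phi}$, we obtain $q_m = 0$ for all $m \geq 1$.

\step{Dependence on the frequency} Expanding the derivatives yields
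\begin{align*}
q_m = \sum_k c_k(m)\,\Ee\big[D_k\bar D_kO_0 - D_kO_0\,\bar D_k\Phi\big] - \sum_k c_{k-m}(m)\,\Ee\big[\bar D_kO_0\, D_k\Phi\big] + \Ee\big[X_m\overline{O_m}\big],
\end{align*}
where $X_m := \sum_k c_k(m)(D_{k+m}\Phi\,\bar D_k\Phi - D_{k+m}\bar D_k\Phi) - \Phi_m$. This function has weight $-m \leq 0$, and $\Ee O_m = 0$. So \eqref{Eq:Cov} and \eqref{Eq:Weight} apply to the last term. One has $\db O_m = \ell^{-1/2}\sqrt s(z^mU_{\bar w})$ and $\db X_m = \beta\ell^{1/2}\sqrt s(z^mX'_m)$, with
\begin{align*}
X'_m := \sum_k c_k(m)\big(z^kU_{w\bar w}\bar D_k\Phi - U_{w\bar w\bar w}\big) + \sum_k c_{k-m}(m)\,z^{-k}U_{\bar w\bar w}D_k\Phi - U_{\bar w}.
\end{align*}
All derivatives of $U$ are evaluated at $g$.

For a bounded multiplier $p$ with $\operatorname{Re}p \geq 0$, set $\Lambda_p := p(1+\Le)^{-1}$ and
\begin{align*}
R(p) := \Lambda_p - \Lambda_p\sqrt V\big(1 + \sqrt V\Lambda_p\sqrt V\big)^{-1}\sqrt V\Lambda_p.
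\end{align*}
The inverse has norm at most $1$, because $\Lambda_p$ is accretive. Moreover $R(s) = \sqrt s\,\Box^{-1}\sqrt s$. Multiplication by $z^m$ commutes with $V$ and $\Le$, so
\begin{align*}
\Ee\big[X_m\overline{O_m}\big] = \beta\,\big\langle R(s_{\cdot+m})X'_m, U_{\bar w}\big\rangle.
\end{align*}
Thus $q_m$ depends on $m$ only through the sequences $(c_k(m))_k$ and $(c_{k-m}(m))_k$ in $\ell^1(\Zz)$, and $(s_{k+m})_k$ in $\ell^\infty(\Zz)$. This dependence is holomorphic. Since the derivatives of $U$ of orders $1$ to $3$ are $O(\varepsilon^{-3/2})$, its size and Lipschitz constant are at most $\Theta := e^{C\log^6 N}$ on sequences of norm at most $N^C$.

\step{Extrapolation} In these three sequences, replace $s_k$ by $\sigma(k/\ell)$ for all $k \in \Zz$. With $\tilde\sigma(\omega) := \omega\sigma(\omega)$, the coefficient $c_k(m)$ becomes
\begin{align*}
-\frac1\ell\int_0^1\tilde\sigma'\Big(\frac{k + tm}\ell\Big)\,dt,
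\end{align*}
including when $m = 0$. We obtain a function $\tilde q(m)$ that is holomorphic and bounded by $\Theta$ for $|m| \leq A/2$. After increasing $C$, it satisfies $|\tilde q(m) - q_m| \leq \Theta e^{-A}$ at the integers $0 \leq m \leq A/2$.

Let $J := \lfloor A/8\rfloor$. By Cauchy's inequality, the $J$-th forward difference of $\tilde q$ at $0$ is at most $J!\,(4/A)^J\Theta \leq 2^{-J}\Theta$. Since $q_1 = \dots = q_J = 0$, we get $|q_0| \leq \Theta(2^{-J} + 2^Je^{-A})$. This proves \eqref{Eq:Goal}.
\end{proof}

\section{Sharp edges}\label{Sec:Sharp}

In this section, $\ell = d = n \in [N,4N]$ and $k_0 \in \{0,n\}$ is one of the edges. We show that the coefficients near $k_0$ contribute to the free energy like independent Gaussian variables in a common quadratic potential.

\begin{proposition}\label{Prop:Sharp}
Let $W, L$ be integers with $1 \leq W \leq L^{1/10}$ and $C \leq L \leq N^{1/100}$. Set $\We := \{k : \min(|k|, |k - k_0|) \leq W\}$. Let $W' := W$ if $k_0 = n$, and $W' := N^{1/100}$ if $k_0 = 0$. Fix the values of a profile outside $\We$, subject to
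\begin{align}\label{Eq:Hyp}
s_k \geq 1/S \ \text{ for } W < k < n - W', \qquad |s_{k+1} - s_k| \leq L^{-2} \ \text{ for } k, k+1 \notin \We.
\end{align}
Then there is $\Sigma \in [0,C]$ such that
\begin{align*}
F_n(s) - F_n(s') = -\sum_k\log\frac{1 + \Sigma s_k}{1 + \Sigma s'_k} + O\big(We^{-c\sqrt{\log L}}\big)
\end{align*}
for all profiles $s, s'$ that take these values outside $\We$ and agree for $|k - k_0| > W$.
\end{proposition}

We work with $\beta = N^2$ and $\varepsilon = \exp(-N^{1/5})$. The main task is to prove that $\Sigma_k$ is almost constant for $k$ near $k_0$.

\subsection{A bounded operator}

This subsection uses only that $s_k \geq 1/S$ for $N^{1/100} < k < n - N^{1/100}$. The potential $V$ is very large, but only where $f$ is very small. Adding multiples of $f$ or $\bar f$ to a field therefore costs little. As in Schur's algorithm, this lets us remove the extreme frequencies.

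Set $H := 3\lceil N^{1/100}\rceil$, $E^- := [-H,H]$, $E^+ := [n-H,n+H]$ and $E := E^- \cup E^+$. Let $\nu_1$ be the supremum of $\|\zeta g\|_2$ over all $\zeta$ with frequencies in $E^-$ and $\|\zeta\|_2 \leq 1$. Let $\nu_2$ be the sum of $|a_k|$ over $k \leq 2H$ and $k \geq n - 2H$. Both are rotation invariant and $C\sqrt{H/N}$-Lipschitz.

One has $\Ee\nu_2 \leq CH/\sqrt N$ and $\nu_1^2 \leq \sum_{|j| \leq 2H}|\int_\Uu z^j|g|^2|$. The term $j=0$ has mean at most $S$. The other integrals are centred, and have variance $O(1/N)$ by the Poincar\'e inequality. So $\Ee\nu_1^2 \leq 2S$. Put
\begin{align*}
\nu := \max\Big(\frac{\nu_1}{10\sqrt S},\, 20\nu_2\Big), \qquad \nu' := \max(\nu, 4M_r), \qquad r := N^{1/10}.
\end{align*}
These functions are $CN^{-1/20}$-Lipschitz. By \eqref{Eq:Conc} and Lemma \ref{Lem:Cartan},
\begin{align}\label{Eq:Bad}
\mu(\nu > 1) \leq e^{-N^{1/3}}, \qquad \mu(\nu' > 1) \leq e^{-N^{1/30}}.
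\end{align}

Let $\zeta = \zeta^- + \zeta^+$, where $\zeta^\pm$ has frequencies in $E^\pm$. The map $\Gamma\zeta := \Un_E(\zeta^-g + \zeta^+\bar g)$ has norm at most $2\nu_2$, which is less than $1/2$ when $\nu \leq 3$. For $w$ with frequencies in $[-H, n+H]$, define
\begin{align*}
\Me w := \chi\cdot(w - \zeta^-f - \zeta^+\bar f), \qquad \zeta := (1+\Gamma)^{-1}\Un_Ew, \qquad \chi := \min(1, (3-\nu)_+).
\end{align*}
Then $\Me w$ has frequencies in $(H, n-H)$. Since $\|\db_k\Gamma\| \leq \sqrt{S/n}$ and $|\db_k\bar g| \leq \sqrt{S/n}$, the product rule gives, for almost every $\xi$,
\begin{align}\label{Eq:M1}
\|\Me w\|_2^2 + \sum_{k=1}^n\|(\db_k\Me)w\|_2^2 \leq C\|w\|_2^2.
\end{align}
When $\nu \leq 2$, one has $|w - \Me w| \leq (|\zeta^-| + |\zeta^+|)|f|$ and $\sup_\Uu|\zeta^\pm| \leq C\sqrt H\|w\|_2$. Also $V|f|^2 \leq \beta\min(1, \log(1 + \varepsilon|f|^{-2}))$. With Lemma \ref{Lem:Cartan}, this gives
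\begin{align}\label{Eq:M2}
\int_\Uu V|w - \Me w|^2 \leq C\|w\|_2^2\,\Big(1 + \beta\Un_{\{\nu' > 2\}} + \frac\beta\varepsilon\Un_{\{\nu > 2\}}\Big).
\end{align}

Let $\Ke$ be the Hilbert space of fields with frequencies in $[-H, n+H] - k_0$, with the norm $\|\cdot\|$. The operator $\Me_0 := z^{-k_0}\Me z^{k_0}$ respects weights, and it is bounded on $\Ke$ by \eqref{Eq:M1}. For the rest of this section, a sequence $p$ acts on $\Ke$ by
\begin{align*}
(pw)_j := p_j(w_j - \Ee w_j).
\end{align*}
The centring only affects $j = 0$. Let $\mathbf V$ be the positive operator on $\Ke$ with quadratic form $\Ee\big[\Un_{\{\nu' \leq 2\}}\int_\Uu V|w|^2\big]$. For $p \geq 0$, set $Q(p) := (1 + \mathbf Vp)^{-1}\mathbf V$. Its quadratic form at $w$ is
\begin{align}\label{Eq:Var}
\min_{v \in \Ke}\Big\{\Ee\Big[\Un_{\{\nu' \leq 2\}}\int_\Uu V|w - \sqrt p\,v|^2\Big] + \|v\|^2\Big\},
\end{align}
and the minimiser is $v = \sqrt p\,Q(p)w$. In particular, $Q(p)$ is positive and decreases with $p$. The resolvent identity reads
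\begin{align}\label{Eq:Res}
Q(p) - Q(p') = -Q(p)(p - p')Q(p').
\end{align}
For $|m| \leq N^{1/100}$, define
\begin{align*}
p^m_j := s_{k_0+m+j}, \qquad \underline p_j := S^{-1}\Un_{\{H < k_0+j < n-H\}} \leq p^m_j, \qquad y^m := Q(p^m)1.
\end{align*}

\begin{lemma}\label{Lem:Bounded}
One has $\|Q(p)\| \leq C$ for all $p \geq \underline p$. For $k = k_0 + m$ and $|m| \leq N^{1/100}$,
\begin{align*}
\|v^k - \sqrt{p^m}\,y^m\|^2 \leq \Sigma_k - \Ee y^m_0 \leq CN^{-1/20}.
\end{align*}
In particular, $\Sigma_k \leq C$.
\end{lemma}

\begin{proof}
For the first claim, take $v = \sqrt S\,\Me_0w$ in \eqref{Eq:Var} with $p = \underline p$, and use \eqref{Eq:M1} and \eqref{Eq:M2}.

Next consider \eqref{Eq:Var} with $w = 1$ and $p = p^m$. Its minimum is $\Ee y^m_0$, attained at $\tilde v := \sqrt{p^m}\,y^m$. The value of the functional at $v^k$ is at most $\Sigma_k$, and at least $\Ee y_0^m + \|v^k - \tilde v\|^2$. This is the left inequality.

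For the right one, let $\chi' := \min(1, (2-\nu')_+)$ and consider the field
\begin{align*}
v := \chi'\tilde v + (1 - \chi')(p^m)^{-1/2}\Me_01.
\end{align*}
By \eqref{Eq:Bad}, \eqref{Eq:M1} and the Lipschitz bound on $\chi'$, one has $\|v\| \leq \|\tilde v\| + CN^{-1/20}$. By convexity, \eqref{Eq:Bad} and \eqref{Eq:M2}, the potential term of $\En_k(v)$ exceeds that of $\tilde v$ in \eqref{Eq:Var} by at most
\begin{align*}
C\beta e^{-N^{1/30}} + C\beta e^{N^{1/5} - N^{1/3}} \leq 1/N.
\end{align*}
Finally $|\Ee v_0| = |\Ee(1-\chi')\tilde v_0| \leq 1/N$. So \eqref{Eq:Mean} gives $\Sigma_k \leq (1 + C/N)\En_k(v)$.
\end{proof}

\subsection{Continuity across an edge}

We now assume \eqref{Eq:Hyp}. The first lemma says that if $y^m$ varies little with $m$, then it cannot concentrate on a few frequencies.

\begin{lemma}\label{Lem:Spread}
Let $I \subset [-L,L]$ and $J$ be nonempty finite sets of integers. Assume that $s_{k+j} \geq 1/S$ for all $k \in k_0 + I$ and $j \in J$. If $J$ contains a positive integer, assume also that $s_k \geq 1/S$ for all $k \in k_0 + I$. If $y \in \Ke$ satisfies $\|y\| \leq C$ and $\|y^m - y\| \leq \delta$ for all $m \in I$, then
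\begin{align*}
\|\Un_Jy\| \leq C\big(\delta + L^{-1} + \sqrt{|J|/|I|}\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $\delta' := \delta + L^{-1}$, and let $k = k_0 + m$ with $m \in I$. By Lemma \ref{Lem:Bounded}, $\|v^k - \sqrt{p^m}\,y\| \leq C\delta'$. By Lemma \ref{Lem:Response}(ii),
\begin{align*}
\sum_{j \in J}\Ee|\db v^k_j|^2 = \sum_{j \in J}\Ee\|\db_{k+j}v^k\|_2^2.
\end{align*}
It follows that
\begin{align*}
\sum_{j \in J}\Ee|\db y_j|^2 \leq C\sum_{j \in J}\Ee\|\db_{k+j}y\|_2^2 + C\delta'^2.
\end{align*}
Average over $m \in I$. Each derivative $\db_l$ occurs at most $|J|$ times, so the left side is at most $C|J|/|I| + C\delta'^2$.

By \eqref{Eq:Cov} and \eqref{Eq:Weight}, it remains to bound $(\Pi y_j)_{j \in J,\, j \geq 1}$. By Lemma \ref{Lem:Response}(iii), this vector is within $C\delta'$, in $L^2$, of the vector with entries
\begin{align*}
-\Pi\Big(\frac1{|I|}\sum_{k \in k_0+I}\frac{\bar\xi_k\xi_{k+j}}{u_k\sqrt{s_ks_{k+j}}}\Big).
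\end{align*}
The denominators are bounded below, since $\Sigma_k \leq C$. Each average is centred, and has variance at most $C/|I|$ by the Poincar\'e inequality.
\end{proof}

Conversely, \eqref{Eq:Res} shows that $y^m$ varies little if it has little mass near the jumps of $p^m$. To start using these two implications, we need a range of scales on which $y^m$ is almost constant. Lemma \ref{Lem:Annex} in the annex provides one.

\begin{lemma}\label{Lem:Cont}
For $|k - k_0| \leq \sqrt L$, one has $|\Sigma_k - \Sigma_{k_0}| \leq Ce^{-c\sqrt{\log L}}$.
\end{lemma}

\begin{proof}
For an integer $t \in [4W, L]$, let $Z(t)$ be the set of integers within distance $2t$ of $\{0, -k_0\}$. Set $e(t) := \|\Un_{Z(t)}y^0\|$, which is nondecreasing and at most $C$. If $|m|, |m'| \leq t$, then $p^m - p^{m'} = O(1/L)$ outside $Z(t)$, by \eqref{Eq:Hyp}. So \eqref{Eq:Res} gives
\begin{align}\label{Eq:Diff}
\|y^m - y^{m'}\| \leq C\|\Un_{Z(t)}y^{m'}\| + C/L.
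\end{align}
Let $K := \lceil e^{\sqrt{\log L}}\rceil$. We claim that, for some constant integer $M$,
\begin{align}\label{Eq:Contract}
e(t) \leq \tfrac12 e(K^Mt) + CK^{-1/2} \qquad \text{whenever } 4W \leq t \leq K^{-M}L.
\end{align}
Starting from $t = \lfloor\sqrt L\rfloor$, we can iterate this at least $c\sqrt{\log L}$ times. This gives $e(t) \leq Ce^{-c\sqrt{\log L}}$. The lemma then follows from \eqref{Eq:Diff} and Lemma \ref{Lem:Bounded}.

\step{Choice of a scale} Put $T := Q(\underline p)$ and $r_m := p^m - \underline p$, so that $Q(p^m) = (1 + Tr_m)^{-1}T$. Let $b := \Un_{Z(K^Mt)}y^0$. For $|m| \leq K^Mt$, identity \eqref{Eq:Res} gives
\begin{align*}
y^m &= y^0 - (1 + Tr_m)^{-1}T(r_m - r_0)b + O(1/L)\\
&= y^0 - b + (1 + Tr_m)^{-1}(1 + Tr_0)b + O(1/L).
\end{align*}
Fix $\eta > 0$. Apply Lemma \ref{Lem:Annex} on $\Ke \oplus \Ke$, to $T \oplus T$, to two copies of $(1 + Tr_0)b$, and to the sets
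\begin{align*}
\mathcal R_i := \{r_m \oplus r_{-m} : K^{i-1}t \leq m \leq K^it\}, \qquad 1 \leq i \leq M.
\end{align*}
For $P_i$, take the indicator of the frequencies whose distance to $\{0,-k_0\}$ lies in $[K^{i-1}t/2,\, 2K^it]$. The hypotheses hold by \eqref{Eq:Hyp} when $L$ is large.

We obtain $M = M(\eta)$ and an integer $t' \in [t, K^{M-1}t]$ with the following property. On each of $[t', Kt']$ and $[-Kt', -t']$, the map $m \mapsto y^m$ oscillates by at most $C\eta\, e(K^Mt) + C/L$. Set $\delta := \eta\, e(K^Mt) + K^{-1/2}$ and $J := [-2t', 2t']$. The constants below do not depend on $\eta$.

\step{The edge $k_0 = 0$} Here $Z(t') = J$. Lemma \ref{Lem:Spread} with $I = [4t', Kt']$ gives $\|\Un_Jy^{t'}\| \leq C\delta$. By \eqref{Eq:Diff}, $e(t') \leq C\delta$.

\step{The edge $k_0 = n$} Here $Z(t') = J \cup (J - n)$, and each direction of shift controls one of the two parts. Apply Lemma \ref{Lem:Spread} to $[-Kt', -4t']$ and $J$, then to $[4t', Kt']$ and $J - n$. This gives
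\begin{align*}
\|\Un_Jy^{-t'}\| + \|\Un_{J-n}\,y^{t'}\| \leq C\delta.
\end{align*}
Let $p$ equal $p^{t'}$ on $J$ and $p^{-t'}$ elsewhere. Then $p - p^{-t'}$ vanishes outside $J$, and $p - p^{t'} = O(1/L)$ outside $J - n$. By \eqref{Eq:Res}, both $y^{-t'}$ and $y^{t'}$ are within $C\delta$ of $Q(p)1$. Hence $\|\Un_{Z(t')}y^{t'}\| \leq C\delta$, and \eqref{Eq:Diff} again gives $e(t') \leq C\delta$.

In both cases $e(t) \leq e(t') \leq C\delta$. Choosing $\eta$ small proves \eqref{Eq:Contract}.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Sharp}}

By Lemma \ref{Lem:Penal}, we may replace $F_n$ by $\log\Ze$. Lemma \ref{Lem:Bounded} applies at either edge, so $|\partial_{s_k}\log\Ze| \leq C$ for $k \in \We \cap [1,n]$. Raising these entries to $\max(s_k, 1/L)$ changes both sides of the claimed formula by $O(W/L)$. We may thus assume that they lie in $[1/L, S]$.

We check that $\Sigma_{k_0}$ hardly depends on these entries. Let $I$ be the set of $k \in [1,n]$ with $W < |k - k_0| \leq \sqrt L$, and let $\bar u := |I|^{-1}\sum_{k \in I}u_k$. For $j \in \We \cap [1,n]$, \eqref{Eq:Cov} and \eqref{Eq:Weight} give
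\begin{align*}
|s_j\partial_{s_j}\bar u| = \Big|\Cov\Big(|\xi_j|^2,\ \frac1{|I|}\sum_{k \in I}|\xi_k|^2\Big)\Big| \leq |I|^{-1/2}.
\end{align*}
So $\bar u$ varies by at most $CWL^{-1/4}\log L$. By Lemma \ref{Lem:Cont},
\begin{align*}
\bar u = \frac1{|I|}\sum_{k \in I}\frac1{1 + s_k\Sigma_{k_0}} + O\big(e^{-c\sqrt{\log L}}\big).
\end{align*}
As a function of $\Sigma_{k_0} \in [0,C]$, this average has derivative at most $-c$. Hence there is a single $\Sigma \in [0,C]$ such that $\Sigma_k = \Sigma + O(e^{-c\sqrt{\log L}})$, for $|k - k_0| \leq W$ and for all the profiles considered. It remains to integrate $\partial_{s_k}\log\Ze = -\Sigma_k/(1 + s_k\Sigma_k)$ along the segment from $s'$ to $s$. \qed

\section{Precise transition deviations}\label{Sec:Proof}

\subsection{The free energy up to its constant term}

\begin{theorem}\label{Thm:Free}
There are a convex $C^2$ function $\varphi$ and a continuous function $\kappa$ on $\Rr^2$ such that, locally uniformly,
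\begin{align*}
F_n(x,\tau) = -n\varphi(x,\tau) + \kappa(x,\tau) + O\big(e^{-\frac12(\log n)^{1/10}}\big).
\end{align*}
\end{theorem}

\begin{proof}
We first show that, on $[N,4N]$, the map $n \mapsto F_n^{0,0}$ is affine up to $O(1/A)$. By Lemma \ref{Lem:Penal}, we may replace $\alpha_a^-(k/n)$ by $1$ for $k > 12A^2$, and $\alpha_b^+(k/n)$ by $1$ for $n - k > 12B^2$.

\step{Lower edge} Keep $b = 1$. Apply Proposition \ref{Prop:Sharp} with $k_0 = 0$, $W = 12A^2$ and $L = \lfloor B^{1/3}\rfloor$. The increments of the profile outside $\We$ are $O(1/B)$, so \eqref{Eq:Hyp} holds. The error term is $O(1/A)$. Define
\begin{align*}
I_a(\Sigma) := \int_0^1\log\frac{1 + \Sigma h}{1 + \Sigma h\alpha_a^-}\,d\omega.
\end{align*}
The second derivative of the integrand has $L^1$ norm $O(N/A)$. So the trapezoidal rule gives, for some $\Sigma(n) \in [0,C]$ and for $a = 1, 2$,
\begin{align}\label{Eq:Lower}
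F_n^{0,1} - F_n^{a,1} = -nI_a(\Sigma(n)) + \tfrac12\log\big(1 + \Sigma(n)h(0)\big) + O(1/A).
\end{align}
Subtract these two relations and use Proposition \ref{Prop:Smooth}. We find that $(I_2 - I_1)(\Sigma(n))$ is independent of $n$ up to $O(1/(NA))$. On $[0,C]$, one has
\begin{align*}
(I_2 - I_1)' \geq c\int_0^1(\alpha_1^- - \alpha_2^-) \geq cA^2/N, \qquad |I_1'| \leq CA^2/N.
\end{align*}
Hence $\Sigma(n) = \Sigma(N) + O(A^{-3})$, and \eqref{Eq:Lower} remains true with $\Sigma(N)$ in place of $\Sigma(n)$. By Proposition \ref{Prop:Smooth}, $F_n^{0,1}$ is therefore affine in $n$ up to $O(1/A)$.

\step{Upper edge} Apply Proposition \ref{Prop:Sharp} with $k_0 = n$, $W = 12B^2$ and $L = \lfloor N^{1/100}\rfloor$. The set $\We$ contains the smoothed lower edge, so the same number $\Sigma^+(n)$ serves for $a = 0$ and $a = 1$. Define $I_b^+$ like $I_a$, with $\alpha_b^+$ in place of $\alpha_a^-$. For $a \in \{0,1\}$ and $b \in \{1,2\}$, we get
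\begin{align*}
F_n^{a,0} - F_n^{a,b} = -nI_b^+(\Sigma^+(n)) - \tfrac12\log\big(1 + \Sigma^+(n)h(1)\big) + O(1/B).
\end{align*}
As before, the two relations with $a = 1$ allow us to replace $\Sigma^+(n)$ by $\Sigma^+(N)$. The relation with $(a,b) = (0,1)$ then shows that $F_n^{0,0}$ is affine up to $O(1/A)$.

\step{Convergence} Write $F_n$ for $F_n(x,\tau)$, and set
\begin{align*}
\varphi_j := 2^{-j}(F_{2^j} - F_{2^{j+1}}), \qquad \kappa_j := 2F_{2^j} - F_{2^{j+1}}, \qquad \delta_j := e^{-(j\log 2)^{1/10}}.
\end{align*}
We have shown that $F_n = -n\varphi_j + \kappa_j + O(\delta_j)$ for $2^j \leq n \leq 2^{j+2}$. Taking $n = 2^{j+1}$ and $n = 2^{j+2}$ gives
\begin{align*}
2^j|\varphi_{j+1} - \varphi_j| + |\kappa_{j+1} - \kappa_j| \leq C\delta_j.
\end{align*}
So $\varphi_j$ and $\kappa_j$ converge locally uniformly to continuous limits $\varphi$ and $\kappa$. Summing the errors gives the expansion.

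\step{Regularity} Each $F_n$ is smooth. Differentiate it along a unit vector of the $(x,\tau)$-plane, and let $t_k = O(1)$ be the derivative of $\log s_k$. With $H_i := \sum_k t_k^i|\xi_k|^2$, and moments taken under $\mu_\infty$, one has
\begin{align*}
F_n'' = \Var H_1 - \Ee H_2, \qquad F_n''' = \Ee(H_1 - \Ee H_1)^3 - 3\Cov(H_1,H_2) + \Ee H_3.
\end{align*}
The function $H_1$ has weight $0$ and $|\db H_1|^2 = H_2$. So $F_n'' \leq 0$ by \eqref{Eq:Cov} and \eqref{Eq:Weight}. Thus $F_n$ is concave and $\varphi$ is convex.

Each $H_i$ is a difference of squares of $C$-Lipschitz functions with mean $O(\sqrt n)$. By \eqref{Eq:Conc}, $|F_n'''| \leq Cn^{3/2}$. Hence $\varphi_{j+1} - \varphi_j$ is $O(2^{-j}\delta_j)$, and its third derivatives are $O(2^{j/2})$. Taylor's formula with step $2^{-j/2}\delta_j^{1/3}$ shows that its first and second derivatives are $O(\delta_j^{1/3})$. These bounds are summable, so $\varphi$ is $C^2$.
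\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main} and Corollary \ref{Cor:Cond}}

The vectors $(a_1, \dots, a_n)$ for which $f$ has no zero in $\Dd$ form a set of volume $\frac1{n!}\int_{\Dd^n}\prod_{i<j}|z_i - z_j|^2 = \pi^n/n!$, see \cite[\S 3.1]{BA}. Bounding the Gaussian density by its maximum gives $\varphi(x,\tau) \geq x - \tau - 1$. Also $\varphi \geq 0$.

The function $\tau \mapsto e^\tau + \varphi(x,\tau)$ therefore tends to $+\infty$ at both ends, and it has a positive second derivative. It has a unique minimiser $\tau(x)$, which is $C^1$ by the implicit function theorem. Define
\begin{align}\label{Eq:PsiG}
\psi(x) := e^\tau + \varphi(x,\tau), \qquad \Ge(x) := \frac{\sqrt{2\pi}\;e^{\tau + \kappa(x,\tau)}}{\sqrt{e^\tau + \partial_\tau^2\varphi(x,\tau)}}, \qquad \text{with } \tau = \tau(x).
\end{align}
Both are positive, $\Ge$ is continuous, and $\psi$ is convex. Since $\psi'(x) = \partial_x\varphi(x,\tau(x))$, the function $\psi$ is $C^2$.

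The exponent in \eqref{Eq:Mixture} is concave in $\tau$. By Theorem \ref{Thm:Free}, its values at $\tau(x) \pm 1$ lie at least $cn$ below its value at $\tau(x)$. So the region $|\tau - \tau(x)| > 1$ is negligible. On the remaining interval, Theorem \ref{Thm:Free} and Laplace's method give
\begin{align*}
\Pp\big(\rho_n \leq e^{-x/n}\big) \sim n\int_{\tau(x)-1}^{\tau(x)+1}e^{\tau + \kappa(x,\tau)}\,e^{-n(e^\tau + \varphi(x,\tau))}\,d\tau \sim \Ge(x)\sqrt n\,e^{-n\psi(x)},
\end{align*}
locally uniformly in $x$.

It remains to show that $\psi' > 0$. The free energy is nonincreasing in each variance, so $\Pp(\rho_n \leq y)$ is nonincreasing in $n$. For $y>1$, it is therefore at least the product in Theorem \ref{Thm:Butez}. This gives $\psi(x) \leq \pi^2/(12|x|)$ for $x < 0$. A positive convex function that tends to $0$ at $-\infty$ has a positive derivative. This proves Theorem \ref{Thm:Main}.

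For $t \geq 0$, local uniformity gives
\begin{align*}
\Pp\big(\rho_n \leq e^{-x/n - t/n^2} \ \big|\ \rho_n \leq e^{-x/n}\big) \longrightarrow e^{-t\psi'(x)}.
\end{align*}
The integrand of \eqref{Eq:Mixture} is proportional to the conditional density of $\log(|G_n|^2/n)$. The same Laplace expansion then yields the Gaussian limit in the corollary, with variance $e^{2\tau}/(e^\tau + \partial_\tau^2\varphi)$ at $\tau = \tau(x)$. \qed

\begin{remark}
The density comparison used in Lemma \ref{Lem:Penal} gives $\Pp(\rho_n \leq y) \geq y^{n(n+1)}\Pp(\rho_n \leq 1)$ for $y<1$. By Theorem \ref{Thm:Main}, this is at least $y^{n(n+1)}e^{-Cn}$. So the factor $n^{-(n+1)}$ in the expansion for fixed $y < 1$ stated in \cite[Theorem 1.3]{BA} cannot be correct. We have not used that expansion.
\end{remark}

\section{Conclusion and perspectives}

The proof explains the factor $\sqrt n$. When the leading coefficient is fixed, the free energy has no logarithmic correction, and each edge contributes only a constant. The factor $\sqrt n$ is the width of the window in which $|G_n|^2$ fluctuates. The same power appears in the determinantal case. For $x < 0$, the modular transformation of Dedekind's function gives
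\begin{align*}
\prod_{k \geq 1}\big(1 - e^{2kx/n}\big) \sim \sqrt{\pi n/|x|}\;e^{-\pi^2n/(12|x|)}.
\end{align*}

\begin{question}
Is $\psi$ real analytic? Does $\psi(0)$ have a closed form?
\end{question}

\begin{question}
What is the analogue of Theorem \ref{Thm:Main} for real Gaussian coefficients? Our argument does not apply there, because \eqref{Eq:Cov} uses the complex structure of the space of coefficients.
\end{question}

\section{Annex : A range of scales with small oscillation}

\begin{lemma}\label{Lem:Annex}
For all $C_0, \eta > 0$, there is an integer $M$ with the following property. On a Hilbert space, let $T$ be an operator with $0 \leq T \leq C_0$, and let $P_1, \dots, P_M$ be orthogonal projections with $\sum_iP_i \leq 3$. Let $\mathcal R_1, \dots, \mathcal R_M$ be sets of operators $r$ with $0 \leq r \leq C_0$. Assume that consecutive sets intersect, and that
\begin{align*}
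\|(r - r')w\| \leq C_0\|P_iw\| + \|w\|/M \qquad \text{for all $r, r' \in \mathcal R_i$ and all vectors $w$.}
\end{align*}
Then, for every vector $b$, there is an index $i$ such that $\{(1 + Tr)^{-1}b : r \in \mathcal R_i\}$ has diameter at most $\eta\|b\|$.
\end{lemma}

\begin{proof}
One has $(1 + Tr)^{-1} = 1 - T\sqrt r\,(1 + \sqrt r\,T\sqrt r)^{-1}\sqrt r$. Approximating $1/(1+t)$ on $[0, C_0^2]$ by a polynomial, we see that $(1 + Tr)^{-1}$ is within $\eta/4$ of a polynomial in $Tr$ that depends only on $C_0$ and $\eta$.

It therefore suffices to prove the following statement. For all integers $k, q$ and all $\eta' > 0$, if $M$ is large, there is a block of $q$ consecutive sets $\mathcal R_i$ on whose union each map $r \mapsto (Tr)^jb$, $0 \leq j \leq k$, oscillates by at most $\eta'\|b\|$.

This is trivial for $k = 0$. Assume it for $k$. Apply it with a block length $qq'$ and an accuracy $\eta'' \leq \eta'$, and let $w$ be one value of $(Tr)^kb$ on the resulting block. Then $\|w\| \leq C_0^{2k}\|b\|$. Cut the block into $q'$ sub-blocks of length $q$. On one of them, $\sum_i\|P_iw\|^2 \leq 3\|w\|^2/q'$. Since consecutive sets intersect, any two operators $r, r'$ from this sub-block satisfy
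\begin{align*}
\|(r - r')w\| \leq \big(C_0\sqrt{3q/q'} + 1/q'\big)\|w\|.
\end{align*}
So the oscillation of $(Tr)^{k+1}b$ there is at most
\begin{align*}
\Big(2C_0^2\eta'' + C_0^{2k+1}\big(C_0\sqrt{3q/q'} + 1/q'\big)\Big)\|b\|.
\end{align*}
Taking $\eta''$ small and $q'$ large completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} S. Armstrong and C. Smart, \emph{Quantitative stochastic homogenization of convex integral functionals}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{49} (2016).

\bibitem{AW} S. Armstrong and W. Wu, \emph{$C^2$ regularity of the surface tension for the $\nabla\phi$ interface model}, Comm. Pure Appl. Math. \textbf{75} (2022).

\bibitem{BA} Y. Barhoumi-Andr\'eani, \emph{Extreme value statistics for the roots of a complex Kac polynomial}, arXiv:1706.07516.

\bibitem{Berndtsson} B. Berndtsson, \emph{Subharmonicity properties of the Bergman kernel and some other functions associated to pseudoconvex domains}, Ann. Inst. Fourier \textbf{56} (2006).

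\bibitem{BNPS} J. Buckley, A. Nishry, R. Peled and M. Sodin, \emph{Hole probability for zeroes of Gaussian Taylor series with finite radii of convergence}, Probab. Theory Related Fields \textbf{171} (2018).

\bibitem{Butez} R. Butez, \emph{The largest root of random Kac polynomials is heavy tailed}, Electron. Commun. Probab. \textbf{23} (2018).

\bibitem{BZ} R. Butez and O. Zeitouni, \emph{Universal large deviations for Kac polynomials}, Electron. Commun. Probab. \textbf{22} (2017).

\bibitem{Chafai} D. Chafa\"i, \emph{An optimal Poincar\'e inequality for the complex Ginibre log-gas}, arXiv:2608.19358.

\bibitem{CV} S.-J. Chern and J. Vaaler, \emph{The distribution of values of Mahler's measure}, J. Reine Angew. Math. \textbf{540} (2001).

\bibitem{CT} J.-M. Combes and L. Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. \textbf{34} (1973).

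\bibitem{FFM} N. Feldheim, O. Feldheim and S. Mukherjee, \emph{Persistence and ball exponents for Gaussian stationary processes}, arXiv:2112.04820.

\bibitem{Haslinger} F. Haslinger, \emph{The $\db$-Neumann problem and Schr\"odinger operators}, De Gruyter, 2014.

\bibitem{HS} B. Helffer and J. Sj\"ostrand, \emph{On the correlation for Kac-like models in the convex case}, J. Stat. Phys. \textbf{74} (1994).

\bibitem{Hormander} L. H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\db$ operator}, Acta Math. \textbf{113} (1965).

\bibitem{Ledoux} M. Ledoux, \emph{The concentration of measure phenomenon}, Amer. Math. Soc., 2001.

\bibitem{Levin} B. Ya. Levin, \emph{Lectures on entire functions}, Amer. Math. Soc., 1996.

\bibitem{NS} A. Naddaf and T. Spencer, \emph{On homogenization and scaling limit of some gradient perturbations of a massless free field}, Comm. Math. Phys. \textbf{183} (1997).

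\bibitem{Nishry} A. Nishry, \emph{Hole probability for entire functions represented by Gaussian Taylor series}, J. Anal. Math. \textbf{118} (2012).

\bibitem{PV} Y. Peres and B. Vir\'ag, \emph{Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process}, Acta Math. \textbf{194} (2005).

\bibitem{ST} M. Sodin and B. Tsirelson, \emph{Random complex zeroes, III. Decay of the hole probability}, Israel J. Math. \textbf{147} (2005).

\bibitem{ZZ} O. Zeitouni and S. Zelditch, \emph{Large deviations of empirical zero point measures on Riemann surfaces, I: $g=0$}, arXiv:0904.4271.

\end{thebibliography}

\end{document}
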